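# The Strongest Facets of the Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

> As far as I see, all a priori statements in physics have their origin in symmetry.
>
> Hermann Weyl (1885–1955)

**Abstract.** The extreme point ratio (EPR) of a facet is the fraction of the extreme points that lie on it. It has been proposed as an indicator of computational strength and evaluated for a few facet classes of the traveling salesman polytope $\mathrm{TSP}(n)$. We ask whether an undiscovered facet could outrank the known ones, and we answer by estimating EPR for all facets at once.

Call two cities twins if exchanging them preserves the facet. For every facet other than non-negativity, the sizes of the twin classes determine the exponential rate of EPR. A facet that cannot be written on fewer than $k$ cities has EPR at most $(17k/n)^{k/3}$, with the same exception.

These bounds settle the top of the ranking for large $n$. Non-negativity comes first, followed by the subtours on two, three and four cities. Next is a 3-toothed comb with one tooth containing all but four cities. Every other facet has EPR $O(n^{-4})$.

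**Keywords:** Traveling salesman problem · Facets · Extreme point ratio · Symmetry · Enumerative combinatorics

**Mathematics Subject Classification (2020):** 90C57 · 90C27 · 52B05 · 05C45

## 1 Introduction

This paper concerns the number of tours that lie on a facet of $\mathrm{TSP}(n)$. Naddef and Rinaldi [11] suggested this count as a guide to the usefulness of an inequality. Warme [16] normalized it to obtain EPR and gave closed forms for the non-negativity and subtour inequalities. The case of 3-toothed combs is left open there.

Calculations of this kind proceed one class at a time, so they say nothing about classes that have not been found. No complete list is in sight, and every 0/1 polytope occurs as a face of some $\mathrm{TSP}(n)$ [3]. We therefore ask: *what must an arbitrary facet look like if its EPR is large, and which facets are the strongest of all?*

The closest earlier work is of three kinds:

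1. Comparisons of known facet classes, by counting tours [11, 16] or by worst-case improvement of the subtour bound (Goemans [5]).
2. Lifting theorems that produce facets with interchangeable cities, such as those of Naddef and Rinaldi [12] and the cloning of Balas and Fischetti [2]. Our results run in the other direction: a facet with many tours must have interchangeable cities.
3. Counts of locally optimal tours. Manthey and van Rhijn [10] bound the expected number of 2-optimal tours for random lengths. The lengths arising from a facet are far from random, and ties are the whole issue.

We know of no earlier upper bound on EPR that covers all facets other than non-negativity.

The contributions of this paper are:

- A formula for the exponential rate of EPR of an arbitrary facet (Theorem 3.1).
- The conclusion that subtours are, at that scale, the strongest facets on a given number $k\le n/2$ of cities (Corollary 3.2).
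- Explicit bounds for facets on few cities (Theorem 3.3).
- The five strongest facet classes for large $n$, with exact EPR (Theorem 3.4).

The proofs borrow several known devices: Pósa's rotations [13], the two-fold Hall argument of Thomassé [15], the counting method of Kleitman and Winston [8], cycle patching as in Karp [7], and the regularity lemma.

Section 2 fixes notation and Section 3 states the results. Section 4 proves three preliminary lemmas. Section 5 treats facets on few cities, Section 6 treats general facets, and Section 7 derives the ranking. Section 8 gives checks and limiting examples, Section 9 lists open problems, and Section 10 concludes.

## 2 Notation and Definitions

**Tours and Facets:** Let $K_n=(V,E)$ with $n\ge6$. The polytope $\mathrm{TSP}(n)$ is the convex hull of the incidence vectors of its tours (Hamiltonian cycles). Its affine hull is given by the degree equations, and the non-negativity, subtour and comb inequalities define facets [6]. We write $E(S)$ for the set of edges inside $S$.

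A facet $F$ is *nontrivial* if it is not a non-negativity facet. We define it by an inequality $d\cdot x\ge L$ and regard $d(u,v)=d(v,u)$ as a length. The tours on $F$ are the shortest tours, and we call them *tight*. Thus $\mathrm{EPR}(F)$ is the probability that a uniformly random tour is tight. A nontrivial facet lies in no hyperplane $x_e=0$, so
$$\text{every edge lies in a tight tour.}\tag{G}$$
Faces with this property are called *good* in [14].

**Directed Tours:** An *arc* is an ordered pair of distinct vertices. A directed tour is a cyclic permutation $T$ of $V$, with arcs $(u,Tu)$. Counting directed tours gives the same EPR. The length of any permutation $\Phi$ without fixed points is $\sum_u d(u,\Phi u)$.

**Twins:** Vertices $u,v$ are *twins* if $d(u,w)-d(v,w)$ has the same value for all $w\notin\{u,v\}$. This is an equivalence relation. It is unaffected by scaling $d$ or adding degree equations, so it depends only on $F$. Exchanging two twins preserves the length of every tour. Let $n_v$ be the size of the twin class of $v$.

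**Order:** The *order* of $F$ is $k=n-\max_v n_v$. It equals the least size of a set $K$ such that some inequality defining $F$ is supported on $E(K)$.

Indeed, the vertices outside such a set are twins. Conversely, let $U$ be a twin class and $z\in U$. Use the degree equations to make $d(z,\cdot)=0$. All other edges meeting $U$ then have one common length $g$. Subtracting $g$ from every edge that avoids $z$ is again a combination of degree equations, and it clears all edges meeting $U$.

**Regularity:** An ordered pair $(A,B)$ of disjoint vertex sets is *$\theta$-regular* if the edge density from $A'$ to $B'$ is within $\theta$ of that from $A$ to $B$ whenever $A'\subseteq A$, $B'\subseteq B$, $|A'|\ge\theta|A|$ and $|B'|\ge\theta|B|$. We cite three standard results, each for large $n$.

- **(R1)** [1, 9] For each $\gamma>0$ there are $M$ and $\theta>0$ with the following property. Take a graph or digraph on $n$ vertices and a partition of its vertices into at most four parts. One can refine the partition into at most $M$ *clusters* and delete at most $\gamma n^2$ edges so that no edge remains inside a cluster. Each pair of clusters that still carries an edge is $\theta$-regular, has density at least $10\theta$, and has at least $n/M$ vertices on each side.
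- **(R2)** [9] A closed walk of fixed length $m\ge3$ through such pairs is followed by $\Omega(n^m)$ cycles of length $m$.
- **(R3)** [4] An $m$-partite $m$-uniform hypergraph with at most $n$ vertices and $\Omega(n^m)$ edges contains a complete $m$-partite one with two vertices in each part.

## 3 Summary of Results

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $n_0$ such that, for $n\ge n_0$, every nontrivial facet $F$ of $\mathrm{TSP}(n)$ satisfies*
$$\prod_{v\in V}\frac{n_v}{n}\;\le\;\mathrm{EPR}(F)\;\le\;(1+\varepsilon)^n\prod_{v\in V}\max\Big\{\frac{n_v}{n},\,\varepsilon\Big\}.$$

The lower bound accounts only for the tours forced by symmetry. The upper bound says that, at exponential scale, a facet has no other source of tours. For example, along any sequence of facets whose twin classes all have size $o(n)$, EPR decays faster than every exponential.

The subtour facet on $k\le n/2$ cities has order $k$ and EPR $n/\binom nk$ [16]. No facet of the same order does exponentially better.

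**Corollary 3.2.** *Uniformly over all nontrivial facets $F$, with $k$ the order of $F$,*
$$\mathrm{EPR}(F)\le e^{o(n)}\binom{n}{\min\{k,\lfloor n/2\rfloor\}}^{-1}.$$

For small order we have bounds without an error term.

**Theorem 3.3.** *Every nontrivial facet $F$ of order $k$ satisfies*
$$n^{-k}\le\mathrm{EPR}(F)\le(17k/n)^{k/3}.$$

To state the ranking, name any five cities $1,\dots,5$. The *long-toothed comb* has handle $\{2,3,5\}$ and teeth $\{1,2\}$, $\{3,4\}$ and $V\setminus\{1,2,3,4\}$. By the degree equations, its inequality is equivalent to
$$2(x_{12}+x_{23}+x_{34})+x_{13}+x_{14}+x_{24}+x_{25}+x_{35}\le6.\tag{3.1}$$

**Theorem 3.4.** *The facets in Table 3.1 have the stated EPR. There is an absolute constant $C$ such that every other facet of $\mathrm{TSP}(n)$ has EPR at most $Cn^{-4}$.*

**Table 3.1.** The five strongest facet classes for large $n$

| Rank | Facet class | EPR |
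|---|---|---|
| 1 | Non-negativity | $\dfrac{n-3}{n-1}$ |
| 2 | Subtour on 2 cities | $\dfrac{2}{n-1}$ |
| 3 | Subtour on 3 cities | $\dfrac{6}{(n-1)(n-2)}$ |
| 4 | Subtour on 4 cities | $\dfrac{24}{(n-1)(n-2)(n-3)}$ |
| 5 | Long-toothed comb | $\dfrac{2(n+3)}{(n-1)(n-2)(n-3)(n-4)}$ |

The first four values appear in [16]. Note that the strongest facet missing from the subtour relaxation is not the familiar comb on six cities, whose EPR is $O(n^{-4})$. Note also that the long-toothed comb overtakes the subtour on five cities only at $n=58$, far beyond the reach of enumeration.

## 4 Preliminary Results

**Lemma 4.1.** *The lower bounds in Theorems 3.1 and 3.3 hold.*

**Proof.** Let the twin classes have sizes $s_1,\dots,s_t$. Then $F$ has at most $n!/\prod s_i!$ images under permutations of $V$. These images have equal EPR and together contain every tour. Hence $\mathrm{EPR}(F)\ge\prod s_i!/n!$. This is at least $(n-k)!/n!\ge n^{-k}$. By the multinomial theorem it is also at least $\prod(s_i/n)^{s_i}$. ∎

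**Lemma 4.2.** *Fix a set of $N$ arcs and an integer $1\le s\le n/2$. A random directed tour contains at least $s$ of these arcs with probability at most $(2eN/(sn))^s$.*

**Proof.** Any $s$ arcs lie in at most $(n-s-1)!$ of the $(n-1)!$ directed tours. So the probability is at most $\binom Ns(2/n)^s$. ∎

The next lemma turns (G) into information about twins. Fix $z\in V$. For $y\ne z$, a *favorite* of $y$ is a vertex $p\notin\{y,z\}$ that maximizes
$$D_y(p)=d(z,p)-d(y,p).$$

**Lemma 4.3.** *Assume (G). Let $P,Y\subseteq V\setminus\{z\}$ be disjoint, and suppose that all favorites of all members of $Y$ lie in $P$. Then $|Y|\le2|P|$.*

**Proof.** Suppose not. Take a minimal $Y'\subseteq Y$ whose set $P'$ of favorites satisfies $|Y'|>2|P'|$. Delete one element of $Y'$ and apply Hall's theorem, using two copies of each member of $P'$. This assigns each remaining $y$ to one of its favorites $\varphi(y)$, with each member of $P'$ used exactly twice. Call the edges $y\varphi(y)$ *special*.

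By (G), some tight tour contains an edge $zp$ with $p\in P'$. Among all such tours choose one with the most special edges, and write it as $z,v_1,\dots,v_{n-1}$ with $v_1=p$. One of the two vertices assigned to $p$ is $y=v_i$ with $i\ge3$. Put $p'=v_{i-1}$.

Replacing the edges $zp,p'y$ by $zp',py$ gives another tour. The length changes by $D_y(p')-D_y(p)\le0$. So the new tour is tight and $p'$ is a favorite of $y$, which gives $p'\in P'$. The added edge $py$ is special. Neither removed edge is special, because $\varphi(y)=p$ and $p',p,z\notin Y$. This contradicts the choice of the tour. ∎

## 5 EPR for Facets of Small Order

Throughout this section $F$ is a nontrivial facet of order $k\le n/2$. We write it as $a\cdot x\le b$ with $a$ supported on $E(K)$ and $|K|=k$.

A *forest* will mean a union of vertex-disjoint paths in $K$. Every tour meets $E(K)$ in a forest, and every forest arises in this way because $n-k\ge k$. Hence $b$ is the maximum weight of a forest. Forests of weight $b$ are called *tight*.

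By (G), each edge of $E(K)$ lies in a tight forest. Deleting that edge cannot increase the weight, so $a\ge0$. Since $k$ is minimal, each vertex of $K$ meets an edge of positive weight. A vertex is *interior* to a forest if it has degree two there.

### 5.1 The General Bound

**Proof (of Theorem 3.3).** By Lemma 4.1 only the upper bound remains, and we may assume $k<n/17$. Take a tight forest with $r$ edges and $q$ paths of positive length. Let $P$ be its set of interior vertices and $Y$ its set of isolated vertices in $K$. Then $|P|=r-q$.

Use the lengths $d=-a$ and any $z\notin K$, so that $D_y(p)=a_{yp}$. A favorite $p$ of $y\in Y$ has $a_{yp}>0$. It must be interior, since otherwise $yp$ could be added to the forest. Lemma 4.3 gives $|Y|\le2|P|$, and therefore
$$k=|Y|+|P|+2q\le3(r-q)+2q\le3r.$$
Thus every tight tour uses at least $\lceil k/3\rceil$ edges of $E(K)$. Apply Lemma 4.2 with $N\le k^2$, noting that $6e<17$. ∎

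### 5.2 Tight Forests with at Most Three Edges

**Theorem 5.1.** *If $F$ has a tight forest with at most three edges, then $F$ is a subtour facet on at most four cities or a long-toothed comb.*

**Proof.** Let $G$ be the graph of positive edges on $K$. It is connected. Otherwise every tight forest would have maximum weight on each component, and the restriction of $a$ to one component would define $F$ on fewer vertices.

Let $M$ be a tight forest with the fewest edges, so $M\subseteq G$. We use three observations.

1. Each edge of $G$ meets an interior vertex of $M$ or joins the two ends of one path of $M$. Otherwise it could be added to $M$.
2. If $M$ is a single path through all of $K$, then every tight forest has $k-1$ edges. So $F$ is the subtour facet of $K$.
3. For $v\in K$, apply (G) to an edge from $v$ to $V\setminus K$. This gives a tight forest $M_v\subseteq G$ in which $v$ has degree at most one. Each $G$-neighbor of $v$ lies on the path of $M_v$ starting at $v$, or is interior to $M_v$.

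*No interior vertex.* Here $G=M$ is connected, so it is a single edge. Observation 2 applies.

*One interior vertex.* Now $M$ consists of a path $123$ and at most one further edge. By observation 1, $G-2$ is a matching. By observation 3, all $G$-neighbors of $2$ lie on its path in $M_2$, and that path has at most two other vertices. Thus $1$ and $3$ are the only neighbors of $2$. Connectivity gives $K=\{1,2,3\}$, and observation 2 applies.

*Two interior vertices.* Now $M$ is a path $1234$. By observation 2 we may assume that $I=K\setminus\{1,2,3,4\}$ is nonempty. The only possible edge of $G$ avoiding both $2$ and $3$ is $14$.

Every $G$-neighbor of $2$ in $I$ lies on the path of $M_2$ starting at $2$. Two such neighbors would force this path to have the form $2,w,3,w'$. Vertex $1$ would then violate observation 3. So $2$ has at most one neighbor in $I$, and the same holds for $3$.

Suppose $w\in I$ is adjacent only to $2$. Then the path of $M_2$ starting at $2$ is the edge $2w$, so $1$ and $3$ are interior to $M_2$. This forces a path $4,1,3,w'$ in $M_2$, where $w'\in I$ is adjacent only to $3$. Hence $a_{13}>0$, and observation 3 gives $a_{24}=0$. The symmetric argument for $w'$ gives $a_{13}=0$, a contradiction.

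It follows that $I=\{5\}$, with $a_{25},a_{35}>0$ and $a_{15}=a_{45}=0$. Compare $b=a_{12}+a_{23}+a_{34}$ with the weights of the paths $12534$, $12435$, $43125$, $52341$, $53214$ and $52314$. This gives, respectively,
$$a_{25}+a_{35}\le a_{23},\qquad a_{24}+a_{35}\le a_{23},\qquad a_{13}+a_{25}\le a_{23},$$
$$a_{14}+a_{25}\le a_{12},\qquad a_{14}+a_{35}\le a_{34},\qquad a_{13}+a_{14}+a_{25}\le a_{12}+a_{34}.\tag{5.1}$$

The path of $M_2$ starting at $2$ contains $5$. It contains $3$, since otherwise it is the edge $25$, and $1$ and $3$ cannot both be interior on $\{1,3,4\}$. It then contains $1$ as well. So $M_2$ is one of
$$2531,\quad25314,\quad25341,\quad2135,\quad24135,\quad21435.$$
By (5.1), the first two have weight at most $a_{23}+a_{34}<b$, and the next three have weight at most $b-a_{25}<b$. Hence $21435$ is tight, which means $a_{14}+a_{35}=a_{23}$. By symmetry $a_{14}+a_{25}=a_{23}$.

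Scale so that $a_{25}=a_{35}=1$, and put $g=a_{14}-1=a_{23}-2\ge0$. Let $a'$ be $a$ minus the coefficient vector of (3.1). It vanishes on the edges at $5$. By (5.1), it is at least $g$ on the edges of $M$ and at most $g$ on $13$, $14$ and $24$.

A forest has at most three edges inside $\{1,2,3,4\}$, so $M$ maximizes $a'$. It also maximizes the left side of (3.1). Every forest maximizing their sum $a$ must therefore maximize both. Thus $F$ is contained in, and so equals, the facet (3.1). ∎

### 5.3 EPR for the Long-Toothed Comb

**Theorem 5.2.** *Exactly $(n+3)(n-5)!$ tours satisfy (3.1) with equality.*

**Proof.** A forest on five vertices has at most four edges. To reach weight six it must contain the path $1234$, or have two edges of weight two and two of weight one. The forests of the second kind are the seven paths
$$12534,\quad12435,\quad43125,\quad52143,\quad53412,\quad52341,\quad53214.$$
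A path on $j$ vertices lies in $(n-j)!$ tours. The total is $(n-4)!+7(n-5)!$. ∎

## 6 EPR for General Facets

We now prove the upper bound of Theorem 3.1. The idea is that a large family of tight tours forces many pairs of arcs that can trade heads at no cost. Property (G) then forces almost all such trades to come from twins.

We work with a sequence of nontrivial facets, indexed by an infinite set of values of $n$. Tours, vertices and sets depend on $n$, and asymptotic notation refers to this sequence. We pass to subsequences freely. A bound proved for every sequence of choices holds uniformly, because we may make the worst choice for each $n$.

For a tight directed tour $T$, the *exchange graph* $H$ has vertex set $V$. We put $u\sim v$ if $u,Tu,v,Tv$ are distinct and
$$d(u,Tv)+d(v,Tu)=d(u,Tu)+d(v,Tv).$$
Call $T$ *flexible* if for each $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, every set of at least $\varepsilon n$ vertices spans at least $\delta n^2$ edges of $H$.

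### 6.1 Most Tight Tours Are Flexible

**Lemma 6.1.** *Suppose $\mathrm{EPR}(F)\ge e^{-O(n)}$. Then there is a family $\mathcal T$ containing at least half of the tight directed tours, whose members are flexible with a common function $\delta(\varepsilon)$.*

**Proof.** Fix $\varepsilon\in(0,1)$ and $R>0$. We find $\delta$ such that, for large $n$, at most $e^{-Rn}(n-1)!$ tight directed tours violate the condition for $(\varepsilon,\delta)$. The lemma then follows by taking $R$ large and $\varepsilon=1/2,1/3,\dots,1/j$, with $j$ growing slowly with $n$.

Define a graph $\Lambda$ on the set of all arcs. Two vertex-disjoint arcs $(u,v),(u',v')$ are adjacent in $\Lambda$ if
$$d(u,v')+d(u',v)\le d(u,v)+d(u',v').$$

In a tight tour, at most $2n$ pairs of arcs satisfy this strictly. To see this, draw the strict pairs as chords of the tour. If two chords crossed, trading heads along the first would split the tour, and trading along the second would rejoin it into a shorter tour. So the chords form an outerplanar graph.

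Let $\gamma>0$, and put $\Delta=\gamma^4n^2/3$. We claim that every set of at least $\gamma n^2$ arcs contains an arc with at least $\Delta$ $\Lambda$-neighbors in the set. By Cauchy–Schwarz, at least $\gamma^4n^4-2n^3$ quadruples of distinct vertices $(u,u',v,v')$ have all of $\{u,u'\}\times\{v,v'\}$ in the set. Interchanging $v$ and $v'$ reverses the displayed inequality. So at least half of the quadruples give an adjacent pair, and the claim follows.

Take $\delta=\varepsilon^2\gamma^4/96$, and let $T$ be a violating tight tour. Some set of at least $\varepsilon n$ of its arcs spans fewer than $2\delta n^2$ edges of $\Lambda$. It has a subset $Z$ of at least $\varepsilon n/2$ arcs, each with at most $8\delta n/\varepsilon$ neighbors in $Z$.

Start with the set $A$ of all arcs. While some member of $Z\cap A$ has at least $\Delta$ neighbors in $A$, select it and delete those neighbors from $A$. There are at most $3/\gamma^4$ rounds, which delete at most $\varepsilon n/4$ members of $Z$ in total.

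The surviving members of $Z$ lie in the set $A^*$ of arcs of $A$ with fewer than $\Delta$ neighbors in $A$. By the claim, $|A^*|<\gamma n^2$. The selected arcs determine $A^*$, so there are only $n^{O(1)}$ possibilities for it. By Lemma 4.2, the violating tours form a fraction at most $n^{O(1)}(8e\gamma/\varepsilon)^{\varepsilon n/4}$ of all tours. This is below $e^{-Rn}$ if $\gamma$ is small enough. ∎

### 6.2 Reduced Lengths

From here through Section 6.4, $T$ is a flexible tight tour. We first show that, away from a few vertices, $T$ solves the assignment relaxation.

**Lemma 6.2.** *There are numbers $\alpha_u,\beta_u$ and a set $X$ of $o(n)$ vertices such that the reduced lengths*
$$c(u,v)=d(u,v)-\alpha_u-\beta_v$$
*satisfy $c(u,Tu)=0$ for all $u$, and $c(u,v)\ge0$ for all distinct $u,v\notin X$.*

**Proof.** It suffices to obtain $|X|\le3\varepsilon n$ for each fixed $\varepsilon>0$ and all large $n$. For $Tv\ne u$, give the step from $u$ to $v$ the weight
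$$\omega(u,v)=d(u,Tv)-d(u,Tu).$$
If $u\sim v$, then $\omega(u,v)=-\omega(v,u)$.

*Hubs.* By flexibility and (R1), any set of at least $\varepsilon n$ vertices contains a dense regular pair of $H$. Discarding its vertices of low degree leaves a set $Q$ of $\Omega(n)$ vertices. Any two members of $Q$ are joined in $H[Q]$ by $\Omega(n^{\ell-1})$ paths of length $\ell$, for some $\ell\in\{3,4\}$. Extract disjoint sets $Q_1,\dots,Q_s$ of this kind, called *hubs*, until fewer than $\varepsilon n$ vertices remain. Here $s=O(1)$.

For a hub vertex $v$, let $v^+$ be the next hub vertex along $T$. Call $v$ *close* to itself and to $v^+$, symmetrically. For each pair $(h,h')$ such that some $v\in Q_h$ has $v^+\in Q_{h'}$, choose one such $v$ and *protect* both $v$ and $v^+$. Since $T$ visits every hub, these $O(1)$ protected pairs connect all the hubs.

Choose unprotected roots $r_h\in Q_h$, no two of them close. Put $\pi(r_h)=0$. For other $u\in Q_h$, let $\pi(u)$ be a median weight of the above paths from $r_h$ to $u$. Then $\Omega(n^{\ell-1})$ paths from $r_h$ to $u$ have weight at most $\pi(u)$, and $\Omega(n^{\ell-1})$ paths from $u$ to $r_h$ have weight at most $-\pi(u)$.

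Call $(u,v)\in Q_h\times Q_{h'}$ *admissible* if $u\notin\{v,v^+\}$, and give it the value $\omega(u,v)+\pi(u)-\pi(v)$. Let $\lambda_{hh'}$ be the least number such that there are at least $\sqrt n$ disjoint admissible pairs in $Q_h\times Q_{h'}$ of value at most $\lambda_{hh'}$. The admissible pairs of smaller value are then covered by at most $2\sqrt n$ vertices.

*The weights $\lambda$ have no negative cycle.* Suppose $h_1,\dots,h_m$ is a simple negative cycle, possibly a loop. Choose admissible pairs $(u_i,v_i)\in Q_{h_i}\times Q_{h_{i+1}}$ of value at most $\lambda_{h_ih_{i+1}}$. Join $r_{h_i}$ to $u_i$, and $v_i$ to $r_{h_{i+1}}$, by paths of weight at most $\pi(u_i)$ and $-\pi(v_i)$ respectively. This produces a cyclic sequence $C$ of $O(1)$ hub vertices with negative total weight.

We can make these choices in turn so that no entry of $C$ is protected and no two entries are close, except that possibly $v_i=u_i^+$. Indeed, these requirements exclude only $O(1)$ of the disjoint pairs and $O(n^{\ell-2})$ of the paths at each choice.

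Define $\Phi u=Tv$ when $v$ follows $u$ in $C$, and $\Phi u=Tu$ for $u\notin C$. Then $\Phi$ is a permutation without fixed points. It has $O(1)$ cycles, and its length is less than $L$.

Each cycle of $\Phi$ contains a hub vertex outside $C$. To check this, take $u\in C$ on the cycle, and let $v$ follow $u$ in $C$. The next hub vertex on the cycle is $v^+$. If $v^+\in C$, then $v^+=v_i$ for some $i$. In that case repeat the argument from $v_i$. Its follower $v'$ is an inner vertex of a path, so $(v')^+\notin C$.

Mark one such vertex on each cycle, and mark the protected vertices. Call a hub vertex $u$ *free* if it is unmarked and its current successor is still $Tu$. If $u\sim v$ lie on different cycles and both have their $T$-successors, then trading successors merges the cycles at no cost.

Perform such trades between free vertices for as long as possible. There are $O(1)$ trades, and $H[Q_h]$ stays connected when $O(1)$ vertices are deleted. So the free vertices of each hub end up on one cycle. Next, whenever a marked vertex is not on the cycle of the free vertices of its hub, trade its successor with that of a free neighbor in the hub.

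The two vertices of a protected pair started on the same cycle of $\Phi$, and trades only merge cycles. Hence all marked vertices are now on one cycle. This cycle is a tour of length less than $L$, a contradiction.

*Conclusion.* As there is no negative cycle, there are numbers $\kappa_h$ with $\lambda_{hh'}+\kappa_h-\kappa_{h'}\ge0$ for all $h,h'$. Let $\psi=\pi+\kappa_h$ on $Q_h$, and $\psi=0$ outside the hubs. Set $\alpha_u=d(u,Tu)-\psi(u)$ and $\beta_{Tv}=\psi(v)$. Then
$$c(u,Tv)=\omega(u,v)+\psi(u)-\psi(v),$$
which vanishes for $u=v$.

Let $W$ consist of the vertices outside the hubs and the $O(\sqrt n)$ covering vertices. Put $X=W\cup T(W)$. If $u,Tv\notin X$ are distinct and $u\ne v$, then $u,v,Tv\notin W$ and $v^+=Tv\ne u$. So $(u,v)$ is admissible and uncovered, which gives $c(u,Tv)\ge0$. ∎

Replacing $d$ by $c$ changes the length of all directed tours by the same constant. Delete from $H$ the $o(n^2)$ edges that meet $X\cup T^{-1}(X)$. Flexibility is unaffected, and now
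$$u\sim v\quad\Longrightarrow\quad c(u,Tv)=c(v,Tu)=0.\tag{6.1}$$
The reversed tour $T^{-1}$ satisfies the same hypotheses, with $\alpha$ and $\beta$ interchanged. In its exchange graph, $Tu$ and $Tv$ are adjacent exactly when $u\sim v$.

### 6.3 Modifying an Arbitrary Tight Tour

The tight tours supplied by (G) need not resemble $T$. The next lemma moves some of the flexibility of $T$ into any of them.

**Lemma 6.3.** *Let $T'$ be a tight directed tour and $f$ one of its arcs. Let $S$ be a set of $\Omega(n)$ vertices and $B$ a set of $o(n^2)$ edges. For large $n$ there is a tight directed tour $T''$ containing $f$ such that:*

1. *each arc of $T''\setminus T'$ has reduced length zero and uses no edge of $B$;*
2. *some arc of $T''\setminus T'$ goes from $S$ to $T(S)$.*

**Proof.** Put $\tau=(T')^{-1}T$. Form a digraph $\Gamma$ on $V$ with an edge $u\to\tau v$ for every ordered pair $u\sim v$. An edge $u\to u'$ of $\Gamma$ represents the arc $(u,T'u')$, which has reduced length zero by (6.1).

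Delete loops and the edges that represent members of $B$. Also delete all edges that meet $X$, $(T')^{-1}(X)$ or the tail of $f$. Only $o(n^2)$ edges are lost. Call the edges from $S$ to $\tau(S)$ *red*. By flexibility there are at least $\sigma n^2$ red edges, for a fixed $\sigma>0$.

Apply (R1) with parameter $\gamma$ to the partition generated by $S$ and $\tau(S)$. We claim that, for some fixed $\gamma$ and all large $n$, a pair of clusters carrying red edges lies on a directed cycle of the cluster digraph.

If not, the claim fails along a subsequence with $\gamma\to0$. Order the strong components of the cluster digraph so that all edges between components go forward. No remaining red edge lies inside a component. Group consecutive components into $O(1/\sigma)$ blocks, each of which is a single component or has at most $\sigma n/4$ vertices. At most $\sigma n^2/4$ red edges lie inside blocks. So some final segment of blocks, with vertex set $W$, is entered by $\Omega(n^2)$ edges and left by no remaining edge.

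Let $W'=\tau^{-1}(W)$, and let $e(\cdot,\cdot)$ count ordered adjacent pairs in $H$. We have shown that
$$e(W,V\setminus W')=o(n^2),\qquad e(V\setminus W,W')=\Omega(n^2).$$
By the first relation, $W\setminus W'$ spans $o(n^2)$ edges. Flexibility gives $|W\setminus W'|=o(n)$. Since $|W|=|W'|$, the two sets differ in $o(n)$ vertices. But $H$ is undirected, so both displayed quantities equal $e(W,V\setminus W)+o(n^2)$. This contradiction proves the claim.

Apply (R2) to the cycle of clusters, going around it twice if its length is two. We obtain $\Omega(n^m)$ cycles $u_1\to\dots\to u_m\to u_1$ of $\Gamma$ with first edge red, where $m=O(1)$.

Cut $T'$ into a large constant number of nearly equal intervals. Most of these cycles have their vertices in distinct intervals, and $\Omega(n^m)$ of them use one fixed sequence of intervals. By (R3), the $i$-th of these intervals contains vertices $u_i,u_i'$ such that every transversal of the pairs $\{u_i,u_i'\}$ is one of our cycles. Let $u_i$ precede $u_i'$ in its interval.

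Remove from $T'$ the $2m$ arcs leaving these vertices. They avoid $X$, so their reduced lengths are nonnegative. What remains is a set of $2m$ paths. Regard a path that starts in $\{T'u_{i+1},T'u'_{i+1}\}$ and ends in $\{u_j,u_j'\}$ as an edge from $i$ to $j$ in a multidigraph on $\mathbb Z_m$.

All in-degrees and out-degrees equal two. The path from $T'u_i$ to $u_i'$ is an edge from $i-1$ to $i$, so the multidigraph is connected. It therefore has an Euler circuit. Concatenating the paths in that order gives a tour $T''$, all of whose new arcs are represented by edges of $\Gamma$, including a red one. The tour $T''$ is no longer than $T'$, so it is tight. ∎

**Lemma 6.4.** *Uniformly over distinct $z,v$, there are $o(n)$ vertices $y\ne v$ with $y\sim z$ and $c(y,v)<c(z,v)$. Likewise, uniformly over distinct $p,v$, there are $o(n)$ vertices $p'\ne v$ with $T^{-1}p'\sim T^{-1}p$ and $c(v,p')<c(v,p)$.*

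**Proof.** Suppose that the set $S$ of such vertices $y$ has size $\Omega(n)$. By (G), some tight directed tour contains $(v,z)$. By Lemma 6.3, some tight directed tour contains both $(v,z)$ and an arc $(y,t)$ with $y\in S$, $t\in T(S)$ and $c(y,t)=0$.

By (6.1), $t\ne z$ and $c(z,t)=0$. Also $t\ne v$, since $c(y,v)\ne c(z,v)$. Replace the edges $vz,yt$ by $vy,zt$. The result is a tour, and since $d$ is symmetric its length changes by
$$d(y,v)+d(z,t)-d(z,v)-d(y,t)=c(y,v)-c(z,v)<0.$$
This is impossible. The second statement is the first one applied to $T^{-1}$. ∎

### 6.4 Exchanges Come from Twins

**Theorem 6.5.** *For all but $o(n^2)$ edges $uv$ of $H$, the vertices $u,v$ are twins and the vertices $Tu,Tv$ are twins.*

**Proof.** By reversal it suffices to treat $u,v$. Suppose $\Omega(n^2)$ edges $zy$ of $H$ join non-twins. For each of them, $c(z,\cdot)-c(y,\cdot)$ takes a nonzero value, which is positive for one of the two orders of $z,y$. So some $z$ has a set $Y$ of $\Omega(n)$ neighbors $y$ for which this difference has a positive maximum. The maximum is attained exactly at the favorites of $y$.

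Take a maximal family of disjoint pairs $(y_j,p_j)$ with $y_j\in Y$ and $p_j$ a favorite of $y_j$. Let $P$ be the union of these pairs. All favorites of members of $Y\setminus P$ lie in $P$, so Lemma 4.3 gives $|Y\setminus P|\le2|P|$. Hence there are $\Omega(n)$ pairs.

By flexibility, the vertices $T^{-1}p_j$ span $\Omega(n^2)$ edges of $H$. Charge each edge to an end with the larger value of $c(z,p_j)$. This yields a vertex $p=p_i$ and a set $J$ of $\Omega(n)$ other indices such that, for $j\in J$,
$$y_j\sim z,\qquad T^{-1}p_j\sim T^{-1}p,\qquad c(y_j,p_j)<c(z,p_j)\le c(z,p).\tag{6.2}$$

Let $B$ consist of the following edges, for $j\in J$:

- the edges $y_jv$ with $v\ne z$ and $c(y_j,v)<c(z,v)$;
- the edges $vp_j$ with $v\ne p$ and $c(v,p_j)<c(v,p)$.

Lemma 6.4 gives $|B|=o(n^2)$.

Among the tight tours through the edge $zp$, choose $T'$ with the fewest edges of $B$. It has only $o(n)$ of them. Otherwise, orient $T'$ and apply Lemma 6.3, keeping $zp$ and taking $S$ to be the set of tails of the arcs in $B$. The resulting tour would lose an edge of $B$ and gain none.

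We can therefore choose $j\in J$ such that no edge of $T'\cap B$ meets $y_j$ or $p_j$. In particular $y_jp_j\notin T'$, because this edge belongs to $B$.

Delete $zp$ from $T'$, leaving a Hamiltonian path from $p$ to $z$. Let $v$ precede $y_j$ on this path, and replace $vy_j$ by $vz$. This gives a Hamiltonian path from $p$ to $y_j$. Since $y_jv\notin B$, the length increases by at most $\alpha_z-\alpha_{y_j}$.

Let $v'$ follow $p_j$ on the new path, and replace $v'p_j$ by $v'p$. This gives a Hamiltonian path from $p_j$ to $y_j$. The edge $v'p_j$ belongs to $T'$ and hence not to $B$, so the length increases by at most $\beta_p-\beta_{p_j}$.

Close the path with $y_jp_j$. The total change from $T'$ is at most
$$d(y_j,p_j)-d(z,p)+\alpha_z-\alpha_{y_j}+\beta_p-\beta_{p_j}=c(y_j,p_j)-c(z,p).$$
This is negative by (6.2), which contradicts the tightness of $T'$. ∎

### 6.5 Counting the Tight Tours

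**Proof (of Theorem 3.1).** Suppose the upper bound fails for some fixed $\varepsilon$ and infinitely many $n$. These facets have EPR greater than $\varepsilon^n$, so Lemma 6.1 supplies a family $\mathcal T$. Theorem 6.5 holds uniformly for $T\in\mathcal T$. It also holds for the original exchange graphs, from which only $o(n^2)$ edges were deleted.

Choose $\varepsilon'>0$ with $\varepsilon^{-\varepsilon'}<1+\varepsilon$, and put $\eta=\delta(\varepsilon')/2$. Call a twin class *large* if it has at least $\eta n$ vertices. Let $m$ be the number of vertices in the other classes. By Theorem 6.5 these vertices span at most $\eta n^2+o(n^2)$ edges of $H$. Flexibility gives $m<\varepsilon'n$.

Consider two disjoint arcs $(u,Tu)$ and $(v,Tv)$. If their tails are twins or their heads are twins, then $u\sim v$. So by Theorem 6.5, for all but $o(n^2)$ pairs, $u,v$ are twins if and only if $Tu,Tv$ are twins.

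Each large class $U$ contains a vertex $u$ that is in only $o(n)$ exceptional pairs. Then $T(U)$ differs from the twin class of $Tu$ in $o(n)$ vertices. There are at most $1/\eta$ large classes, so the sets $T(U)$ can be chosen in $e^{o(n)}$ ways in total. Given these sets, there are at most $m!\prod_U|U|!$ choices of $T$.

By Stirling's formula,
$$\mathrm{EPR}(F)\le\frac{2|\mathcal T|}{(n-1)!}\le e^{o(n)}\prod_{U\text{ large}}\Big(\frac{|U|}n\Big)^{|U|}\le e^{o(n)}\,\varepsilon^{-\varepsilon'n}\prod_{v\in V}\max\Big\{\frac{n_v}n,\varepsilon\Big\}.$$
For large $n$ this contradicts the assumed failure. ∎

## 7 Ranking the Facets

**Proof (of Corollary 3.2).** Apply Theorem 3.1 with a small $\varepsilon$. If $k\ge n/2$, then every $n_v$ is at most $n/2$, and the product in the upper bound is at most $2^{-n}$. If $\varepsilon n\le k<n/2$, the product is at most $(k/n)^k(1-k/n)^{n-k}\le\binom nk^{-1}$. If $k<\varepsilon n$, use $\mathrm{EPR}(F)\le1$ and $\binom nk\le(e/\varepsilon)^{\varepsilon n}$. Now let $\varepsilon\to0$. ∎

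**Proof (of Theorem 3.4).** The last entry of Table 3.1 follows from Theorem 5.2 on dividing by $(n-1)!/2$. Let $F$ be a facet of order $k$ that is not in the table. We may assume that $n$ is large.

If $k\le11$, then by Theorem 5.1 every tight tour uses at least four edges inside a fixed set of at most 11 vertices. Lemma 4.2 gives $\mathrm{EPR}(F)=O(n^{-4})$.

If $12\le k\le n/18$, use Theorem 3.3. The function $k\log(17k/n)$ is convex, so the bound is largest at an end of this range. It is $O(n^{-4})$ at $k=12$ and exponentially small at $k=n/18$.

If $k>n/18$, then EPR is exponentially small by Corollary 3.2. ∎

## 8 Validation and Limits

**Hand checks.** For $n=6$, the long-toothed comb is the ordinary comb whose handle is a triangle and whose teeth are three edges. Three tight tours use two handle edges and two teeth, and six use one handle edge and all three teeth. The total of nine agrees with Theorem 5.2. For subtours, both sides of Theorem 3.1 agree at exponential scale with the exact value $n/\binom nk$ as $\varepsilon\to0$.

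**Property (G) is needed.** Consider the face on which $x_e=0$ for every edge $e$ of one fixed tour. It has no twins, yet the fraction of tours on it tends to $e^{-2}$. So Theorem 3.1 does not extend to arbitrary valid inequalities. Its proof does apply to every face satisfying (G).

**The truncation at $\varepsilon$ is needed.** Let $n=2t$ with $t$ odd. Take the comb with a handle of $t$ cities and $t$ teeth of two cities each. It has no twins, so $\prod n_v/n=n^{-n}$. Traversing the teeth in any order, alternately toward and away from the handle, gives $t!$ tight tours. Its EPR is therefore at least $n^{-n/2-o(n)}$.

**The constants are large.** Theorem 3.3 is explicit, but $n_0$ in Theorem 3.1 and $C$ in Theorem 3.4 come from the regularity lemma. We have not shown that the ranking holds at practical values of $n$, and we report no computational experiments.

## 9 Future Research

### 9.1 The Best Exponent

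For fixed order $k$, EPR is $\Theta(n^{-r})$, where $r$ is the least number of edges in a tight forest. We proved $r\ge k/3$. Combs with $k/2$ two-city teeth have $r=(3k-2)/4$, and the long-toothed comb has $r=3k/5$. What is the best constant as $k$ grows?

### 9.2 Exact Optimality of Subtours

By Section 3, a subtour need not be the strongest facet of its order. Is it exactly the strongest once $\varepsilon n\le k\le n/2$ and $n$ is large?

### 9.3 Other Polytopes

Lemmas 4.3 and 6.4 and Theorem 6.5 reverse parts of a tour, so they do not apply to the asymmetric problem. It would be interesting to know whether symmetry also governs EPR there, and in the hypergraph spanning tree polytope of [16].

## 10 Conclusion

The facets of $\mathrm{TSP}(n)$ can be compared by EPR without first being listed. At exponential scale, the EPR of a nontrivial facet is determined by the sizes of its twin classes, and polynomially large EPR forces bounded order. For large $n$, no undiscovered facet enters the top five classes. The strongest inequality that can be added to the subtour relaxation, by this indicator, is the five-city inequality (3.1).
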